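# A Short Proof of the FPTAS for QoS-aware Multicommodity Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *QoS-aware Multicommodity Flow* problem, the demand and the profit of a commodity shrink as the quality of its path deteriorates. Tsaggouris and Zaroliagis gave an FPTAS for this problem. We give a short, self-contained proof of their theorem. One shortest path computation in an acyclic digraph replaces the non-additive shortest path scheme that they import, and one key per commodity replaces their phases. The approximation ratio is unchanged, and the time bound is smaller by a factor of $n$, the number of nodes. We assume, as the original theorem implicitly does, that capacities and optimal path weights are positive, and that arithmetic operations and evaluations of the input functions take unit time.

## 1 Introduction

Suppose that $k$ commodities share a capacitated digraph with $n$ nodes and $m$ edges, and that each commodity judges a path by its own additive weight, such as travel time. If a commodity is offered a path heavier than its best one, part of its demand is lost and the remainder pays less. The *QoS-aware Multicommodity Flow* (MCF) problem asks for a routing of maximum total profit. It models, for example, a railway operator who loses passengers and must lower fares when the fastest connections are full.

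Tsaggouris and Zaroliagis introduced the problem and proved [8, Theorem 2] that a $(1-\varepsilon)^{-2}(1+\varepsilon)^2$-approximation can be computed in time

$$O\Big(\varepsilon^{-3}(m+k)\log(m+k)\,mn^2\big(\varepsilon^{-1}\log(m+k)+\log(nU)\big)\Big),$$

where $U$ is the ratio of the largest capacity to the smallest. Their proof has three layers. It rescales the instance and analyzes the Garg–Könemann (GK) method [4] through a recurrence for the dual objective. It organizes the search over commodities into Fleischer's phases [3]. Finally, it finds each path by a non-additive shortest path scheme, imported from their work on multiobjective shortest paths [9]. For the related maximum length-bounded flow problem, the GK method is combined with a restricted shortest path scheme in [1].

In this paper we prove the same theorem, with $n$ in place of $n^2$, in the model of Section 2.1. The proof relies on no outside result beyond textbook shortest paths and heaps. It rests on two observations.

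- If the length of a path is rounded *up* to a geometric grid after each edge, then every edge leads to a strictly higher grid value. The state graph is therefore acyclic, and one pass over it solves the path problem. Neither the repeated passes of [9] nor a search for the right scale is needed.
- Prices only rise, so an old estimate of a commodity's best path stays an approximate lower bound. It suffices to re-examine the commodity with the smallest estimate. This removes the phases, their global threshold and its initialization.

The ingredients have earlier sources. Multiplicative prices and bottleneck augmentations come from [4], and we analyze them with a logarithmic potential in the manner of Young [11]. Postponing path computations is Fleischer's idea [3], which we use in the form of Minoux's lazy greedy rule [7]. Rounded dynamic programs for bicriteria paths are classical [5,10]. Geometric grids are used in [9], and a dynamic program indexed by geometrically rounded path lengths appears in [2, Section 3.2]. Our contribution is to combine these into a short, complete proof with a better bound.

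Section 2 defines the problem and solves the path subproblem. Section 3 analyzes the GK method, and Section 4 presents the algorithm and the main theorem. Section 5 gives an optional speed-up, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Problem Definition and LP Formulation

The input is a digraph $G=(V,E)$ with capacities $u(e)$, together with $k$ commodities. Commodity $i$ has a source $s_i$, a target $t_i$, a demand $d_i\ge0$ and edge weights $wt_i(e)\ge 0$. It also has a non-decreasing *elasticity function* $\mathrm f_i:[1,\infty)\to[0,1]$ and a non-increasing *profit function* $\mathrm v_i:[1,\infty)\to[0,\infty)$. Let $\delta_i$ be the $wt_i$-distance from $s_i$ to $t_i$. One unit of flow on an $s_i$-$t_i$ path of weight $w$ consumes $h_i(w)$ units of demand and earns $v_i(w)$, where

$$h_i(w)=\frac1{1-\mathrm f_i(w/\delta_i)},\qquad v_i(w)=\mathrm v_i(w/\delta_i).$$

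We assume $\delta_i>0$ and $u(e)>0$, since otherwise these quantities or $U$ are undefined. Arithmetic operations, comparisons and evaluations of $\mathrm f_i$ and $\mathrm v_i$ take unit time. We delete isolated nodes, so $n\le 2m$. Throughout, $0<\varepsilon<1$.

A path with $h_i=\infty$ carries no flow, and one with $v_i=0$ earns nothing. Let $P_i$ be the set of all other simple $s_i$-$t_i$ paths. By monotonicity, $P_i$ is non-empty exactly when it contains a shortest path. Thus one shortest path computation per commodity finds $\delta_i$ and lets us discard the commodities with $P_i=\emptyset$ or $d_i=0$. If none remains, the zero flow is optimal, so assume otherwise.

Let $P$ be the disjoint union of the $P_i$. Call the edges and the commodities *resources*; there are $M=m+k\ge2$ of them. For $p\in P_i$, put $v(p)=v_i(wt_i(p))$ and

$$A(e,p)=\frac1{u(e)}\quad(e\in p),\qquad A(i,p)=\frac{h_i(wt_i(p))}{d_i},$$

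and put $A(r,p)=0$ for every other resource $r$. The problem is the following LP in the path flows $X\ge0$:

$$\max\ \mathrm{val}(X)=\sum_{p\in P}v(p)X(p)\quad\text{s.t.}\quad \mathrm{load}_r(X)=\sum_{p\in P}A(r,p)X(p)\le1\quad\forall r .$$

Its optimum $\mathrm{OPT}$ is positive and finite. A *$\gamma$-approximation* is a feasible flow of value at least $\mathrm{OPT}/\gamma$.

### 2.2 Non-Additive Shortest Paths

Let $l(e)>0$ be edge lengths and $wt(e)\ge0$ edge weights. Let $t\ne s$ be reachable from $s$, at $wt$-distance $\delta$. Consider an objective $F:(0,\infty)\times[\delta,\infty)\to[0,\infty]$, computable in constant time, such that for all $\theta\ge1$,

$$x\le\theta x'\ \text{ and }\ w\le w'\quad\Longrightarrow\quad F(x,w)\le\theta F(x',w').\tag{1}$$

**Lemma 1.** *A simple $s$-$t$ path $p$ that minimizes $F(l(p),wt(p))$ within a factor $1+\varepsilon$ can be found in time $O(\varepsilon^{-1}mn\log(nL))$, where $L=l_{\max}/l_{\min}$ is the ratio of the largest edge length to the smallest.*

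*Proof.* Put $\beta=1+\varepsilon/(2n)$, so that $\beta^n\le\exp(\varepsilon/2)\le1+\varepsilon$. Let $Z$ consist of $0$ and those terms of the sequence $l_{\min},\,l_{\min}\beta,\,l_{\min}\beta^2,\dots$ that are at most $2nl_{\max}$. Then $|Z|=O(\varepsilon^{-1}n\log(nL))$.

Build a digraph $H$ on $V\times Z$. For each edge $e=(a,b)$ and each $z\in Z$, add an arc of weight $wt(e)$ from $(a,z)$ to $(b,z')$, where $z'$ is the least element of $Z$ with $z'\ge z+l(e)$, if there is one. One scan of $Z$ per edge finds all arcs. Since $z'>z$, the digraph $H$ is acyclic. Hence the distances $W(z)$ from $(s,0)$ to all nodes $(t,z)$ can be computed in $O(m|Z|)$ time.

Among the $z$ with $W(z)<\infty$, let $z^*$ minimize $F(z,W(z))$. A shortest path to $(t,z^*)$ projects to an $s$-$t$ walk in $G$ of weight $W(z^*)$ and length at most $z^*$. Erasing its cycles increases neither quantity and gives $p$.

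Now let $q=e_1\cdots e_g$ be any simple $s$-$t$ path, and follow its edges in $H$ from $(s,0)$. The successive grid values satisfy $z_j\le\beta(z_{j-1}+l(e_j))$, so by induction

$$z_j\le\beta^j\big(l(e_1)+\dots+l(e_j)\big)\le(1+\varepsilon)\,l(q)\le 2nl_{\max}.$$

In particular, the required arcs exist, and $W(z_g)\le wt(q)$. By (1) and the choice of $z^*$,

$$F(l(p),wt(p))\le F(z^*,W(z^*))\le F(z_g,W(z_g))\le(1+\varepsilon)F(l(q),wt(q)).\qquad\square$$

## 3 Review of the GK Method

The method keeps a flow $X$, initially $0$, and a *price* $y_r$ for each resource, initially $1$. Write

$$Y=\sum_r y_r,\qquad \rho(p)=\frac{\sum_r y_rA(r,p)}{v(p)},$$

so that $\rho(p)$ is the cost of $p$ per unit of profit. An *augmentation* along $p$ takes $\Delta=1/\max_rA(r,p)$, adds $\Delta$ to $X(p)$, and multiplies each $y_r$ by $1+\varepsilon\Delta A(r,p)$. Set

$$B=M^{\lceil1/\varepsilon\rceil},\qquad K=\log_{1+\varepsilon}B=O(\varepsilon^{-2}\log M).$$

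**Theorem 1.** *Suppose that augmentations are performed as long as $Y<B$, each along a path $p$ that satisfies*

$$\rho(p)\le\alpha Y/\mathrm{OPT}\tag{2}$$

*at that moment. Then there are at most $M(K+1)$ augmentations. At the end, $X/C$ is a $(1-\varepsilon)^{-2}\alpha$-approximation, where $C=\max_r\mathrm{load}_r(X)$.*

*Proof.* Each augmentation multiplies some price, which was below $B$, by exactly $1+\varepsilon$. This can happen at most $K+1$ times per resource. Since $M<B$, there is at least one augmentation. So $C>0$, and $X/C$ is feasible.

An augmentation raises $\mathrm{val}(X)$ by $\Delta v(p)$ and raises $Y$ by $\varepsilon\Delta v(p)\rho(p)$. By (2), it raises $\ln Y$ by at most $\varepsilon\alpha\Delta v(p)/\mathrm{OPT}$. At the end we have $\ln M\le\varepsilon\ln Y$, and hence

$$(1-\varepsilon)\ln Y\le\ln Y-\ln M\le\varepsilon\alpha\,\mathrm{val}(X)/\mathrm{OPT}.$$

On the other hand, $1+\varepsilon x\ge(1+\varepsilon)^x$ for $0\le x\le1$, so $y_r\ge(1+\varepsilon)^{\mathrm{load}_r(X)}$ for every $r$. Therefore

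$$\ln Y\ge C\ln(1+\varepsilon)\ge\varepsilon(1-\varepsilon)C.$$

The last two displays give $\mathrm{val}(X)/C\ge(1-\varepsilon)^2\,\mathrm{OPT}/\alpha$. $\square$

## 4 The FPTAS for QoS-aware Multicommodity Flows

It remains to find paths that satisfy (2). For a commodity $i$ and the current prices, define

$$l(e)=\frac{y_e}{u(e)},\qquad F(x,w)=\frac{x+y_ih_i(w)/d_i}{v_i(w)},$$

with $F(x,w)=\infty$ if $h_i(w)=\infty$ or $v_i(w)=0$. Since $h_i$ is non-decreasing and $v_i$ is non-increasing, (1) holds. Moreover, $F(l(p),wt_i(p))$ equals $\rho(p)$ for $p\in P_i$, and is infinite for all other simple $s_i$-$t_i$ paths. Lemma 1 thus provides a routine $\mathrm{Path}(i)$ that returns $p\in P_i$ with

$$\rho(p)\le(1+\varepsilon)\rho(q)\qquad\text{for all }q\in P_i.\tag{3}$$

The algorithm, shown in Fig. 1, keeps a *key* $\kappa_i$ for each commodity. Each iteration either raises a key or augments.

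```
QoS-MCF {
  X = 0;  all prices y_r = 1;  all keys κ_i = 0;
  while Y < B {
    i = a commodity with the smallest key;
    p = Path(i);
    if ρ(p) > (1+ε)κ_i  { κ_i = ρ(p) }
    else                { augment along p }
  }
  return X / max_r load_r(X);
}
```

**Fig. 1.** The algorithm.

We first check the quality of the augmenting paths, and then count the remaining iterations.

**Lemma 2.** *Every augmentation satisfies (2) with $\alpha=(1+\varepsilon)^2$.*

*Proof.* At all times, $\kappa_j\le(1+\varepsilon)\rho(q)$ for every commodity $j$ and every $q\in P_j$. This is trivial initially, holds by (3) whenever $\kappa_j$ is raised, and persists because prices never fall. So when the algorithm augments along $p\in P_i$, we have for every $j$ and every $q\in P_j$

$$\rho(p)\le(1+\varepsilon)\kappa_i\le(1+\varepsilon)\kappa_j\le\alpha\rho(q).$$

Let $X^*$ be an optimal flow. Multiplying by $v(q)X^*(q)$ and summing over $q\in P$ gives

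$$\rho(p)\,\mathrm{OPT}\le\alpha\sum_r y_r\,\mathrm{load}_r(X^*)\le\alpha Y.\qquad\square$$

**Lemma 3.** *Each key is raised at most $K+2$ times.*

*Proof.* Let $\mu_i>0$ be the minimum of $\rho$ over $P_i$ when all prices are $1$. At each call of Path, all prices lie in $[1,B]$. By (3), every value to which $\kappa_i$ is raised therefore lies in $[\mu_i,(1+\varepsilon)B\mu_i]$. Each such value exceeds $1+\varepsilon$ times the previous one, so $N$ raises imply $(1+\varepsilon)^{N-1}\le(1+\varepsilon)B$. $\square$

The main theorem follows.

**Theorem 2.** *In the model of Section 2.1, for every $0<\varepsilon<1$, algorithm QoS-MCF computes a $(1-\varepsilon)^{-2}(1+\varepsilon)^2$-approximation to the QoS-aware MCF problem in time*

$$O\Big(\varepsilon^{-3}(m+k)\log(m+k)\,mn\,\big(\varepsilon^{-1}\log(m+k)+\log(nU)\big)\Big),$$

*where $U=\max_eu(e)/\min_eu(e)$.*

*Proof.* By Theorem 1 and Lemmas 2 and 3, the algorithm stops after at most

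$$M(K+1)+k(K+2)=O(\varepsilon^{-2}M\log M)$$

iterations, and its output has the stated ratio. At each call of Path the prices lie in $[1,B]$, so $L\le BU$. By Lemma 1, a call takes time $O(\varepsilon^{-1}mn(\varepsilon^{-1}\log M+\log(nU)))$.

Keep the keys in a heap, store $X$ as the list of augmentations, and update $Y$ and the loads incrementally. The rest of an iteration then takes $O(n+\log k)$ time, which the call dominates. The $O(kmn)$ preprocessing and the final scaling also fit within the bound. $\square$

## 5 Extensions

The term $\varepsilon^{-1}\log(m+k)$ in Theorem 2 comes only from the spread of the edge prices. Ignoring differences among very small prices is a familiar device (compare the truncation in [6, Theorem 5]), and here it shrinks that term to a logarithm.

**Corollary 1.** *Under the assumptions of Theorem 2, the same ratio can be achieved in time $O\big(\varepsilon^{-3}M\log M\cdot mn\log(MU/\varepsilon)\big)$, where $M=m+k$.*

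*Proof.* In Path and in the keys and test of Fig. 1, replace each edge price $y_e$ by $y_e+\varepsilon Y/m$. Call the resulting ratio $\tilde\rho$. Leave the augmentations and the stopping rule unchanged.

The modified prices never fall. Together with the commodity prices they sum to $(1+\varepsilon)Y$, so the proof of Lemma 2 gives $\rho(p)\le\tilde\rho(p)\le(1+\varepsilon)^3Y/\mathrm{OPT}$. Theorem 1 therefore applies with $\alpha=(1+\varepsilon)^3$. At each call of Path the modified prices lie in $[1,2B]$, so the proof of Lemma 3 applies with $2B$ in place of $B$. There are still $O(\varepsilon^{-2}M\log M)$ iterations.

Now, however, $L\le(1+m/\varepsilon)U$, so an iteration takes $O(\varepsilon^{-1}mn\log(MU/\varepsilon))$ time. Running the algorithm with $\varepsilon/2$ restores the ratio, since $(1+\varepsilon/2)^3\le(1+\varepsilon)^2$. $\square$

## 6 Conclusions

The FPTAS for QoS-aware multicommodity flow needs only shortest paths in an acyclic digraph, a heap of keys and one potential inequality. The resulting proof is self-contained and lowers the time bound of [8] by a factor of $n$.
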